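# The Asymptotics of Difference Systems of Sets under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference system of sets (DSS) places markers in a frame of length $n$ so that misalignment is detected for every payload, even after substitution errors. At constant rate, Levenshtein's bound on the number of markers is known to be asymptotically tight. We ask whether it stays tight when digits can also be inserted and deleted. For the usual edit distance and any fixed alphabet size and rate, the answer depends on the resolution $w=o(n)$ to which the phase is recovered. We prove that the bound is asymptotically attained if and only if $w\to\infty$, and that for fixed $w$ the loss lies between two negative powers of $\log 2w$, up to constant factors. At sufficiently high information rate, the same holds whenever an insertion or deletion costs more than half as much as a substitution, and one half cannot be lowered. As the information rate tends to one, the relative loss in edit distance vanishes even for $w=1$, whereas a uniformly random DSS loses at least half of its index. Our main construction is randomized, runs in linear time, and allows approximate phase detection from windows of logarithmic length.

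## I. Introduction

A receiver must know where a frame begins before it can read the frame. Substitution errors make the beginning harder to recognize, while insertions and deletions move it. For instance, a reader who counts off a telegram in groups of five letters loses one group to a misprint, but loses every later group to a dropped letter.

This paper concerns synchronization by fixed markers. Take an alphabet $A_q$ of size $q\ge2$ and a further symbol $*$. A *template* of length $n$ is a sequence $\boldsymbol v=(v_i)_{i\in\mathbb Z}$ over $A_q\cup\{*\}$ with period $n$. Its entries in $A_q$ are the *markers*, and their number in one period is the *redundancy*. The sender writes an arbitrary payload on the remaining positions.

Let $h(x,y)=1$ if $x$ and $y$ are distinct elements of $A_q$, and let $h(x,y)=0$ otherwise. Put
$$R(t)=\frac1n\sum_{i=0}^{n-1}h(v_i,v_{i+t}).$$
The $q$ sets of marker positions form a *difference system of sets* (DSS) of *index* $\rho$ if $nR(t)\ge\rho$ whenever $t\not\equiv0\pmod n$. The phase can then be recovered from $n$ consecutive digits in spite of fewer than $\rho/2$ substitutions. See [1]–[3] for background.

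Throughout, $p\in(0,1]$ is a constant redundancy rate, logarithms are to base 2, and
$$\delta=\left(1-\frac1q\right)p^2 .$$
For substitutions, the best relative index is $\delta$, by the following two results.

**Theorem 1.1 (Levenshtein [1]).** *A $q$-ary DSS of length $n$ and index $\rho$ has redundancy at least $\sqrt{q\rho(n-1)/(q-1)}$.*

**Theorem 1.2 (Tsunoda and Fujiwara [4]).** *Fix $q$ and $p\in(0,1)$. Divide $\lfloor pn\rfloor$ markers as evenly as possible among the $q$ symbols and arrange them uniformly at random. With high probability, the result is a DSS of index $\delta n-o(n)$.*

We call this random arrangement the *shuffled template*.

Both theorems assume that a misaligned receiver stays misaligned by the same amount throughout a frame. A channel that drops and inserts digits breaks this assumption, since it can alter the offset just before two markers would disagree. It is thus natural to ask whether Levenshtein's bound remains tight in Levenshtein's metric [5].

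To state the question formally, fix a constant $c>0$. An *alignment* of a sequence $\boldsymbol x$ with a sequence $\boldsymbol y$ is a finite path in $\mathbb Z^2$ with steps $(1,1)$, $(1,0)$, and $(0,1)$. A diagonal step from $(i,j)$ costs $h(x_i,y_j)$ and is a *conflict* if this is 1. The other steps are *indels* and cost $c$ each. If the endpoints differ by $(I,J)$, the alignment has *width* $I$, *height* $J$, and *length* $(I+J)/2$. The choice $c=1$ gives the usual edit distance. The choice $c=1/2$ gives the insertion-deletion distance, in which a substitution counts as two indels.

Let $\|t\|$ be the distance from $t$ to $n\mathbb Z$. An alignment of a template with itself is *$w$-misaligned* if $\|i-j\|\ge w$ at every vertex $(i,j)$. The *edit index at resolution $w$* is the least cost of a $w$-misaligned alignment of width and height $n$. If the edits in a frame cost less than half the edit index, the receiver's phase estimate is off by less than $w$ at some point of the frame (Section II-A). Edit index $\rho$ at resolution 1 implies index $\rho$ in the ordinary sense. We write $E_c(n,p,w)$ for the largest edit index at resolution $w$ among $q$-ary templates of length $n$ and redundancy at most $pn$.

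Markers and watermarks have long been used against insertions and deletions [6]–[8], but to our knowledge this extremal problem has not been studied. The closest work concerns words with no free positions. This includes the synchronization strings of Haeupler and Shahrasbi [9], [10], the self-edit distance of [11], and deletion codes for high noise [12]–[14].

Our first purpose is to answer the question for the edit distance at every rate, and for cheaper indels at high information rate.

**Theorem 1.3.** *Fix $q\ge2$, $p\in(0,1]$, and $c>0$. Assume one of the following.*

*(a) $c\ge1-(1-\frac1q)p(1-\frac p2)$, which holds for every $p$ when $c\ge1$.*

*(b) $c>\frac12$ and $p\le p_0$, where $p_0=p_0(q,c)>0$ is defined in Section II-B.*

*Then there are constants $C_1,C_2>0$ such that for any fixed integer $w\ge1$ and all sufficiently large $n$,*
$$\frac{C_1}{\log^{4}(2w)}\ \le\ \delta-\frac{E_c(n,p,w)}n\ \le\ \frac{C_2}{\log^{1/3}(2w)}. \tag{1}$$
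*In particular, for $w=w(n)=o(n)$, we have $E_c(n,p,w)/n\to\delta$ if and only if $w\to\infty$. The left inequality in (1) needs neither (a) nor (b).*

Thus, insertions and deletions cost no extra redundancy to first order if the resolution may grow, however slowly. The constant $\frac12$ in (b) cannot be lowered, because two indels bypass any conflict.

Our second purpose is to show that the price of exact resolution disappears at high information rate, although shuffling is far from optimal there.

**Theorem 1.4.** *Fix $q\ge2$, $c>0$, and $\varepsilon>0$. For every sufficiently small constant $p>0$, the following hold.*

*(i) For all sufficiently large $n$,*
$$\left|\frac{E_c(n,p,1)}{\delta n}-\min\{1,2c\}\right|\le\varepsilon .$$

*(ii) For any $w=o(n)$, with high probability the shuffled template has edit index at most $(\frac c2+\varepsilon)\delta n$ at resolution $w$.*

In this limit, the optimum is at least twice what shuffling achieves when $c=1$, and at least four times when $c=\frac12$.

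Several ideas are borrowed. Words that oscillate at widely separated scales come from Bukh and Ma [12] and from Bukh, Guruswami, and Håstad [13], and for $p=1$ our Proposition 3.1 is essentially a weighted form of their estimate. We order such words by a random outer sequence, in the spirit of [9]. Looking for a common scale of oscillation is also the starting point of the converse of Guruswami, He, and Li [14]. What we add are arithmetic marker patterns that handle indel costs down to $\frac12$, and a rank argument that measures the price of resolution.

Section II collects the tools. Sections III and IV prove Theorems 1.3 and 1.4. Section V gives the application to phase detection and notes what remains open.

## II. Preliminaries

Section II-A relates alignments to synchronization. Section II-B introduces our marker patterns, and Section II-C quotes two results from probability.

### A. Alignments and Synchronization

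An *explanation* of a received word $\boldsymbol z$ over $A_q$ is an alignment of the template with $\boldsymbol z$ that traverses all of $\boldsymbol z$. The edits made by the channel give an explanation that costs no more than those edits.

**Proposition 2.1.** *Two explanations of $\boldsymbol z$, of costs $e,e'$ and widths $I,J$, combine into an alignment of the template with itself of width $I$, height $J$, and cost at most $e+e'$. Each of its vertices is a pair of positions that the two explanations occupy at a common position of $\boldsymbol z$.*

*Proof.* Traverse both explanations together. A horizontal step of either becomes an indel. If both consume $z_m$ by diagonal steps, at $v_i$ and $v_j$, take a diagonal step. Since $z_m\ne*$, we have $h(v_i,v_j)\le h(v_i,z_m)+h(v_j,z_m)$. If only one consumes $z_m$ diagonally, take an indel, which the vertical step of the other pays for. If neither does, take no step. ∎

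Suppose that $n$ consecutive digits suffer edits costing less than half the edit index, and that the receiver picks a cheapest explanation of width $n$. Its combination with the true explanation cannot be $w$-misaligned. This is the guarantee stated in Section I.

If the symbol $a$ occurs $r_a$ times per period and $\sum_a r_a\le pn$, the Cauchy–Schwarz inequality gives
$$\frac1n\sum_{t=0}^{n-1}R(t)=\frac{(\sum_ar_a)^2-\sum_ar_a^2}{n^2}\le\delta. \tag{2}$$
For $w=o(n)$, some $t$ with $\|t\|>w$ therefore has $R(t)\le\delta+o(1)$. Follow this diagonal, and either pay for each conflict or bypass it with two indels. This shows that
$$E_c(n,p,w)\le(\min\{1,2c\}\,\delta+o(1))\,n. \tag{3}$$

### B. Periodic Marker Patterns

Let $(a{*}^{k-1})^\infty$ be the sequence with $a$ at the multiples of $k$ and $*$ elsewhere. Two such patterns with different symbols and coprime periods $k,l$ conflict once in every $kl$ diagonal steps. We choose the periods so that an indel moves this cycle by about half a turn, and hence saves only about half a conflict.

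**Proposition 2.2.** *Let $c\ge\frac12$, let $a,b\in A_q$ be distinct, and let $3\le k<l$ be odd integers with $l\equiv2\pmod k$. Any alignment of $(a{*}^{k-1})^\infty$ with $(b{*}^{l-1})^\infty$ of width $I$ and height $J$ costs at least*
$$\frac{\max\{I,J\}}{kl}+\left(c-\frac12-\frac1k\right)|I-J|-1 .$$

*Proof.* Define
$$\psi(i,j)=\frac{j}{kl}+\frac{k-1}{2k}(j-i).$$
The integer $kl\,\psi(i,j)$ is congruent to $i$ modulo $k$ and to $j$ modulo $l$. As $k$ and $l$ are coprime, the diagonal step from $(i,j)$ is a conflict exactly when $\psi(i,j)$ is an integer. A diagonal step adds $1/(kl)$ to $\psi$, so it increases $\lceil\psi\rceil$ by exactly its cost. A horizontal step does not increase $\lceil\psi\rceil$, and a vertical step increases it by at most 1.

Suppose there are $S$ conflicts, $X$ horizontal steps, and $Y$ vertical steps. Then
$$S+Y\ge\frac J{kl}+\frac{k-1}{2k}(J-I)-1 .$$
Since $Y-X=J-I$, this gives
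$$S+\frac{X+Y}2\ge\frac J{kl}-\frac{|I-J|}{2k}-1\ge\frac{\max\{I,J\}}{kl}-\frac{|I-J|}{k}-1 .$$
Adding $(c-\frac12)(X+Y)\ge(c-\frac12)|I-J|$ finishes the proof. ∎

We now assign a period $k_a$ to each $a\in A_q$. In case (a) of Theorem 1.3, all periods are 1. In case (b), they are the $q$ smallest Fermat numbers $2^{2^j}+1$ that are at least $4/(2c-1)$, and we define $p_0=1/\max_ak_a$. Any two Fermat numbers $k<l$ satisfy $l\equiv2\pmod k$. In both cases, $\frac pq\sum_ak_a\le1$.

Write $\boldsymbol x^a=(a{*}^{k_a-1})^\infty$ and $\mu_a=1/k_a$ for $a\in A_q$. Let $\boldsymbol x^*$ be the sequence with no markers, and let $\mu_*=0$. Finally, put
$$\beta=\left(1-\frac1q\right)p,\qquad\sigma_a=\beta\mu_a-\frac\delta2 .$$

**Proposition 2.3.** *Assume (a) or (b). For all $a,b\in A_q\cup\{*\}$, any alignment of $\boldsymbol x^a$ with $\boldsymbol x^b$ of width $I$ and height $J$ costs at least*
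$$h(a,b)\mu_a\mu_bJ+\sigma_a(I-J)-1 .$$

*Proof.* We have $-\delta/2\le\sigma_a\le\beta(1-p/2)$, so $|\sigma_a|<\frac12<c$. Every alignment costs at least $c|I-J|$, which settles the case $h(a,b)=0$.

Let $h(a,b)=1$. In case (a), diagonal steps cost 1, horizontal steps cost $c\ge\sigma_a$, and vertical steps cost $c\ge1-\sigma_a$. The total is at least $\sigma_aI+(1-\sigma_a)J$, as required. In case (b), let $k$ be the smallest of the $q$ periods. Then $|\sigma_a|\le p\le\frac1k\le c-\frac12-\frac1k$. The claim follows from Proposition 2.2, whose bound is symmetric in $I$ and $J$. ∎

### C. Corner Growth and Poisson Approximation

The next two results are needed only for Theorem 1.4(ii). Given locally finite, unbounded sets $\Pi_t\subset(0,\infty)$ for $t\in\mathbb Z$, define, for integers $a,b\ge0$,
$$\tau(a,b)=\min\bigl\{s\in\Pi_{b-a}\ :\ s>\max\{\tau(a-1,b),\tau(a,b-1)\}\bigr\}, \tag{4}$$
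where terms with a negative argument are 0.

**Theorem 2.4 (Rost [15]).** *If the $\Pi_t$ are independent Poisson processes of rate 1, then $\tau(m,m)/m\to4$ in probability.*

**Theorem 2.5 (Arratia, Goldstein, and Gordon [16]).** *Consider finitely many events, each independent of the family of those outside its neighborhood, which includes the event itself. Let $b_1$ be the sum of the products of probabilities over neighboring pairs. Let $b_2$ be the sum of the joint probabilities over distinct neighboring pairs. Then the indicators are jointly within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means.*

## III. The Proof of Theorem 1.3

We prove each inequality in (1) in a stronger form, beginning with the construction.

### A. The Construction

Assume (a) or (b). In this subsection, implied constants depend only on $q$.

For a positive integer $L$, let $m_L$ be the largest integer strictly less than $pL/q$. We define a sequence $\boldsymbol u^L$ of period $L$. One period consists of the *runs* $(a{*}^{k_a-1})^{m_L}$ for $a\in A_q$, in a fixed order, followed by a run of $*$'s that brings the length to $L$. This is possible because $\frac pq\sum_ak_a\le1$. The marker density of $\boldsymbol u^L$ is strictly less than $p$.

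Any $J$ consecutive positions of $\boldsymbol u^L$ meet $O(J/L+1)$ runs. If $J_a$ of these positions lie in runs of the symbol $a\in A_q$, then
$$\mu_aJ_a\ge\left\lfloor\frac JL\right\rfloor m_L\ge\frac{pJ}q-\frac JL-L. \tag{5}$$

**Proposition 3.1.** *Let $K\ge2$, $L\ge K$, and $L'\ge KL$. Any alignment of length $\ell$ of $\boldsymbol u^{L'}$ with $\boldsymbol u^L$, or of $\boldsymbol u^L$ with $\boldsymbol u^{L'}$, costs at least $\delta\ell-O(\ell/K+L')$.*

*Proof.* First consider an alignment of $\boldsymbol x^a$ with $\boldsymbol u^L$ of width $I$ and height $J$, where $a\in A_q\cup\{*\}$. Cut it wherever the second coordinate enters a new run, and apply Proposition 2.3 to each piece. By (5), the cost is at least
$$\beta\mu_aJ+\sigma_a(I-J)-O\!\left(\frac JL+L\right)=\beta\mu_aI-\frac\delta2(I-J)-O\!\left(\frac JL+L\right). \tag{6}$$

Now consider an alignment of $\boldsymbol u^{L'}$ with $\boldsymbol u^L$ of width $I$ and height $J$. Cut it wherever the first coordinate enters a new run, and apply (6) to each of the $O(I/L'+1)$ pieces. By (5) for $\boldsymbol u^{L'}$, the cost is at least
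$$\beta pI-\frac\delta2(I-J)-O\!\left(\frac JL+\frac{IL}{L'}+L'\right).$$
Since $\beta p=\delta$, the main term is $\delta\ell$, and the error is $O(\ell/K+L')$. Exchanging the coordinates preserves cost and length, which gives the other case. ∎

For $w\ge256$, we concatenate such sequences with randomly chosen periods. The running time is linear in $n$ for fixed $w$.

> **Algorithm 1.** Construction of a template
>
> **Input:** $n$, $w\ge256$, and $q,p,c$ satisfying (a) or (b)
>
> 1. Set $K=\lfloor\log^{1/3}w\rfloor$, $N=K^{K^2+1}$, and $B=\lceil n/N\rceil$.
> 2. Choose *labels* $\omega_0,\dots,\omega_{B-1}$ independently and uniformly from $\{1,\dots,K^2\}$.
> 3. Let block $s$ be the first $N$ entries of $\boldsymbol u^L$ with $L=K^{\omega_s}$.
> 4. Concatenate the blocks and return the first $n$ entries.

**Theorem 3.2.** *Assume (a) or (b). There is a constant $C$, depending only on $q$, such that for any fixed $w\ge1$ and all sufficiently large $n$, some template of length $n$ and redundancy at most $pn$ has the following property. For every $\ell$, each $w$-misaligned alignment of length $\ell$ costs at least*
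$$\left(\delta-\frac{C}{\log^{1/3}(2w)}\right)\ell-Cw\log n .$$
*For $w\ge256$, Algorithm 1 returns such a template with probability at least $1-n^{-10}$.*

*Proof.* For $w<256$ the claim is trivial if $C$ is large. Let $w\ge256$, so that $K\ge2$ and $N<2^{K^3}\le w$. Each full block consists of whole periods and has marker density strictly less than $p$. Hence the redundancy is at most $pn$ for large $n$.

Index the blocks of the periodic template by integers, with labels read modulo $B$. Put $m=K\lceil\log n\rceil$ and $g=6\lceil\log n\rceil$. A *chain* is a sequence $(s_1,t_1),\dots,(s_g,t_g)$ that is strictly increasing in both coordinates, with $s_g-s_1<m$, $t_g-t_1<m$, and $s_e\not\equiv t_e\pmod B$ for all $e$. It is *bad* if $\omega_{s_e}=\omega_{t_e}$ for all $e$.

For large $n$ we have $B>2m$. After translating all $t_e$ by a multiple of $B$, we may thus assume that indices in the chain are congruent modulo $B$ only when equal. As $\max\{s_e,t_e\}$ increases strictly, each equality involves a label absent from the earlier ones. So a chain is bad with probability $K^{-2g}$, and some chain is bad with probability at most
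$$B^2\binom mg^2K^{-2g}\le n^2\left(\frac{3m}{gK}\right)^{2g}\le n^{-10}.$$
Assume from now on that no chain is bad.

Take a $w$-misaligned alignment of length $\ell\le mN/4$. It meets at most $m$ blocks in each coordinate. Cut it whenever either coordinate enters a new block. This gives at most $2m$ pieces, each belonging to a pair $(s,t)$ of blocks. Since $w>N$, we always have $s\not\equiv t\pmod B$.

If $\omega_s\ne\omega_t$, a piece of length $\ell'$ costs at least $\delta\ell'-O(N/K)$ by Proposition 3.1. If $\omega_s=\omega_t$, a piece of width $I'$, height $J'$, and length $\ell'$ costs at least
$$c|I'-J'|\ge\frac\delta2|I'-J'|=\delta\ell'-\delta\min\{I',J'\}.$$
Go through the pieces of this second kind in order. Select the first, and then each one whose two block indices both exceed those of the last selected piece. Fewer than $g$ pieces are selected, since no chain is bad. Every piece of the second kind shares its first or its second block with a selected piece. Hence $\sum\min\{I',J'\}\le2gN$ over these pieces. The whole alignment therefore costs at least
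$$\delta\ell-O(mN/K+gN)=\delta\ell-O(N\log n).$$

An alignment of arbitrary length $\ell$ splits into $O(\ell/(mN)+1)$ alignments of length at most $mN/4$. Its cost is thus at least $\delta\ell-O(\ell/K+N\log n)$, which proves the theorem. ∎

### B. The Price of Resolution

We next show that many conflicts at one small offset force cheap alignments at large offsets. Conditions (a) and (b) are not assumed here.

**Theorem 3.3.** *Fix $q\ge2$, $c>0$, and $\gamma\in(0,1]$. There is a constant $C'>0$ such that the following holds for any fixed integer $d\ge1$, any $w=o(n)$, and all sufficiently large $n$. A template of length $n$ and redundancy at most $pn$ with $R(d)\ge\gamma$ has edit index at most $(\delta-C'/\log^4(2d))\,n$ at resolution $w$.*

*Proof.* Let $\phi_i\in\mathbb R^q$ be the indicator vector of the symbol $v_i$, with $\phi_i=0$ if $v_i=*$. Let $H$ be the $q\times q$ matrix with zeros on the diagonal and ones elsewhere, so that $h(v_i,v_j)=\phi_i^{\mathsf T}H\phi_j$. Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$ and expand $\phi_i=\sum_\xi\hat\phi(\xi)\mathbf e(\xi i)$ over $\xi\in\frac1n\mathbb Z\cap(-\frac12,\frac12]$. Then
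$$h(v_i,v_j)=\sum_{\xi,\xi'}G(\xi,\xi')\,\mathbf e(\xi'j-\xi i),\qquad G(\xi,\xi')=\hat\phi(\xi)^\dagger H\hat\phi(\xi').$$
The matrix $G$ is Hermitian of rank at most $q$. Parseval's identity gives $\sum_\xi|G(\xi,\xi)|\le q$.

We first locate a scale at which the template oscillates. Since $R(t)=\sum_\xi G(\xi,\xi)\cos(2\pi\xi t)$ and $R(0)=0$,
$$\Bigl|\sum_\xi G(\xi,\xi)\sin^2(\pi d\xi)\Bigr|=\frac{R(d)}2\ge\frac\gamma2 .$$
Let $S=\lceil\log(\pi d\sqrt{q/\gamma})\rceil$. The frequencies with $|\xi|\le2^{-S-1}$ contribute at most $q(\pi d\,2^{-S-1})^2\le\gamma/4$. The others fall into the $S$ bands $\frac1{4L}<|\xi|\le\frac1{2L}$ with $L=1,2,4,\dots,2^{S-1}$. Fix an $L$ whose band contributes at least $\eta=\gamma/(4S)$ in absolute value. Put
$$u=\left\lceil\frac{2q(4c^2+1)}{\eta^2}\right\rceil,\qquad T=uL .$$

Split this band into $2u$ intervals of length $1/(4T)$. For each interval $X$, the matrix with entries $\sin(\pi d\xi)G(\xi,\xi')\sin(\pi d\xi')$, $\xi,\xi'\in X$, is Hermitian of rank at most $q$. Its squared Frobenius norm is therefore at least the square of its trace divided by $q$. The $2u$ traces have a sum of absolute value at least $\eta$, so the Cauchy–Schwarz inequality yields
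$$\sum_X\sum_{\xi,\xi'\in X}|G(\xi,\xi')|^2\ge\frac{\eta^2}{2uq}. \tag{7}$$

We next compare diagonals at distance $L$. Let
$$\Gamma(i,j)=\sum_{m=0}^{T-1}h(v_{i+m},v_{j+m}),\qquad D(i,j)=\Gamma(i,j)-\Gamma(i,j+L),$$
and choose $(i,j)$ uniformly from $\mathbb Z_n^2$. By Parseval's identity,
$$\mathbb E(D^2)=\sum_{\xi,\xi'}|G(\xi,\xi')|^2\,|1-\mathbf e(\xi'L)|^2\,\Bigl|\sum_{m=0}^{T-1}\mathbf e((\xi'-\xi)m)\Bigr|^2 .$$
Suppose $\xi$ and $\xi'$ lie in the same interval $X$. The second factor is then at least 2. The third is at least $T^2/2$, since its summands lie on a quarter of the unit circle. By (7),
$$\mathbb E(D^2)\ge\frac{T^2\eta^2}{2uq}\ge(4c^2+1)L^2 .$$
Write $x_+=\max\{x,0\}$. As $|D|\le T$, we have $D^2\le4c^2L^2+2T(|D|-2cL)_+$. Hence
$$\mathbb E\bigl((|D|-2cL)_+\bigr)\ge\frac{L^2}{2T}. \tag{8}$$

Finally, we turn these differences into savings. Consider three routes from $(i,j)$ to $(i+T,j+T)$. The first is straight and costs $\Gamma(i,j)$. The second takes $L$ vertical, $T-L$ diagonal, and $L$ horizontal steps, in this order. The third takes these steps in the reverse order. Let $s(i,j)\ge0$ be the saving of the cheapest route over the straight one.

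The second route gives $s(i,j)\ge D(i,j)-2cL$. The third, started from $(i,j+L)$, gives $s(i,j+L)\ge-D(i,j)-2cL$. Thus $s(i,j)+s(i,j+L)\ge(|D(i,j)|-2cL)_+$, and (8) implies
$$\mathbb E(s)\ge\frac{L^2}{4T}=\frac{T}{4u^2}.$$

Starting from $(i,j)$, take the cheapest route $\lfloor n/T\rfloor$ times and continue diagonally to $(i+n,j+n)$. By (2), the expected cost is at most $(\delta-\frac1{4u^2})n+T$. The alignment is $w$-misaligned whenever $\|i-j\|\ge w+L$. This has probability $1-o(1)$, because $L$ and $T$ are bounded independently of $n$. Since costs are nonnegative, some $w$-misaligned alignment costs at most $(\delta-\frac1{4u^2}+o(1))n$. The theorem follows from $u=O(\log^2(2d))$. ∎

*Proof of Theorem 1.3.* The right inequality in (1) is Theorem 3.2 with $\ell=n$. For the left inequality, take any template of redundancy at most $pn$. If $R(w)<\delta/2$, the straight alignment at offset $w$ costs less than $\delta n/2$. Otherwise, apply Theorem 3.3 with $d=w$ and $\gamma=\delta/2$.

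Now let $w=o(n)$. If $w\to\infty$, then (1), (3), and the fact that $E_c$ is nondecreasing in $w$ give $E_c(n,p,w)/n\to\delta$. Otherwise $w$ is constant along a subsequence, where (1) keeps the ratio away from $\delta$. ∎

With $d=1$, Theorem 3.3 shows more. At constant rate, no sequence of DSSes whose ordinary index is linear in $n$ has edit index $\delta n-o(n)$ at any resolution $o(n)$. Templates that attain the bound must give up protection at small offsets.

## IV. The Proof of Theorem 1.4

At high information rate, protection at small offsets can be restored cheaply by one dense block of markers. We use the following standard property of random words.

**Proposition 4.1.** *There is an absolute constant $\kappa\in(0,\frac1{10}]$ such that for all large $m$, some binary word $\boldsymbol z$ of length $m$ has the following property. Every alignment of $\boldsymbol z$ with itself that has width at least $m/5$ and avoids the line $i=j$ has at least $\kappa m$ steps of nonzero cost.*

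*Proof.* Choose $\boldsymbol z$ uniformly. A violating alignment is described by its first vertex, its number of steps, which is at most $2m$, and the places and kinds of its costly steps. For small $\kappa$ and large $m$, there are at most $2^{m/20}$ descriptions. Each prescribes at least $m/10$ equalities $z_i=z_j$ with $i\ne j$ and with $\max\{i,j\}$ strictly increasing. These all hold with probability at most $2^{-m/10}$. The union bound completes the proof. ∎

*Proof of Theorem 1.4(i).* The upper bound is (3). For the lower bound, first let $c>\frac12$ and let $p\le p_0$ be small. Put $m=\lceil3\delta n/\kappa\rceil$ and $p'=p-4\delta/\kappa$, so that $p'=(1-O(p))p$.

Apply Theorem 3.2 at rate $p'$, with a constant $w$ so large that $C/\log^{1/3}(2w)\le p^3$. In the resulting template, every $w$-misaligned alignment of length $\ell$ costs at least $(1-O(p))\delta\ell-Cw\log n$. Now overwrite $m$ consecutive positions in each period with the word $\boldsymbol z$ of Proposition 4.1. The redundancy is at most $pn$ for large $n$.

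Take a 1-misaligned alignment of the new template with width and height $n$. We may assume that it costs less than $\delta n$. It then has fewer than $2\delta n$ costly steps.

We claim that it is $w$-misaligned. If not, translate one coordinate by a multiple of $n$ so that some vertex has $|i-j|<w$. Then $|i-j|\le w+2\delta n\le m/8$ at every vertex. The first coordinate traverses at least $m/2$ consecutive positions of one copy of $\boldsymbol z$. Discard $\lceil m/8\rceil$ of these positions at each end. Over the rest, both coordinates lie in the same copy of $\boldsymbol z$. Proposition 4.1 then gives at least $\kappa m\ge3\delta n$ costly steps, a contradiction.

Cut the alignment wherever either coordinate enters or leaves a copy of $\boldsymbol z$. This gives at most five pieces. The pieces with a coordinate inside $\boldsymbol z$ have at most $2m$ diagonal steps and $2\delta n$ indels in all, so their total length is at most $2m+\delta n=O(p^2n)$. The others are $w$-misaligned alignments of the original template. Hence the cost is at least $(1-O(p))\delta n-5Cw\log n$, as required.

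If $c\le\frac12$, choose $c'>\frac12$ close to $\frac12$. Lowering the indel cost from $c'$ to $c$ multiplies the cost of any alignment by at least $c/c'$, which is close to $2c$. The result for $c'$ therefore gives the result for $c$. ∎

*Proof of Theorem 1.4(ii).* Fix a small $\theta>0$. By Theorem 2.4, choose $m$ so that $\tau(m,m)>(4-\theta)m$ with probability greater than $1-\theta^2/2$. Put $T=\lfloor(4-\theta)m/\delta\rfloor$.

First let $\boldsymbol x$ and $\boldsymbol y$ have mutually independent entries, each equal to any given $a\in A_q$ with probability $p/q$ and to $*$ otherwise. Define
$$\Pi_t=\{\delta(i+1)\ :\ i\ge0,\ h(x_i,y_{i+t})=1\}.$$
Consider the conflict events with $|t|\le m$ and $0\le i\le4m/\delta$. Each has probability $\delta$ and shares an entry with $O(m)$ others. Two that share an entry occur together with probability $O(p^3)$. Thus $b_1+b_2=O(p)$ in Theorem 2.5, for fixed $m$. As $p\to0$, these sets $\Pi_t$ converge on $[0,4m]$ to independent Poisson processes of rate 1. For small $p$, therefore, with probability at least $1-\theta^2$ they are disjoint on $[0,4m]$ and the recursion (4) gives $\tau(m,m)>(4-\theta)m$.

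On this event, trace (4) backward from $(m,m)$ through maximizing predecessors. Read forward, this gives an alignment from $(0,0)$ that follows each diagonal up to its next conflict and avoids that conflict by one indel. It uses $2m$ indels and ends on the line $i=j$ at or beyond $(T,T)$. It has no conflict before it first reaches the line $i=T$ or $j=T$. Stop there and go to $(T,T)$ by indels, which takes no more indels than the discarded part used. The resulting cost is at most $2cm$.

Off this event, use the straight alignment. Its cost is binomial with mean at most $4m$, so its second moment is at most $25m^2$. By the Cauchy–Schwarz inequality, the cheapest alignment from $(0,0)$ to $(T,T)$ has expected cost at most $(2c+5\theta)m$.

Now take the shuffled template. Join consecutive points $(sT,\ sT+\lfloor n/2\rfloor)$, $0\le s\le\lfloor n/T\rfloor$, by cheapest alignments, and continue diagonally until the width is $n$. For large $n$ this alignment is $w$-misaligned.

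Any bounded number of distinct entries of the template converge in distribution, uniformly in their positions, to the independent model. The costs of the segments are bounded by $T$, and all but $O(n)$ pairs of segments use disjoint entries. By Chebyshev's inequality, with high probability the total cost is at most
$$\frac{(2c+5\theta)m}{T}\,n+o(n).$$
This is less than $(\frac c2+\varepsilon)\delta n$ if $\theta$, and then $p$, are sufficiently small. ∎

## V. Conclusion

For the edit distance, Levenshtein's bound is asymptotically tight at a sublinear resolution exactly when that resolution tends to infinity. At high information rate, the same is true for every indel cost above $\frac12$. Theorem 1.4 with $c=\frac12$ also has a simple reading. When $p$ is small, there are DSSes that withstand $s$ substitutions and $t$ indels per frame, in the sense of Section II-A, whenever $2s+t<(1-\varepsilon)\delta n$. An insertion or deletion then counts no more than an erasure.

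Because Theorem 3.2 holds for alignments of every length, it also applies to phase detection [17]. Assume (a) or (b), fix $\varepsilon\in(0,\delta)$, and choose $w$ with $C/\log^{1/3}(2w)\le\varepsilon$. Suppose that the receiver observes $k$ digits affected by edits of total cost at most $e$, and finds a cheapest explanation by dynamic programming. Both this explanation and the true one have width at least $k-e/c$. By Proposition 2.1, if
$$2e<(\delta-\varepsilon)\left(k-\frac ec\right)-Cw\log n,$$
then the estimated phase is off by less than $w$ somewhere in the window, and by less than $w+2e/c$ at its ends. For any constant error fraction $e/k<\delta/(2+\delta/c)$, a window of $O(\log n)$ digits thus locates the phase to within $O(\log n)$. Meanwhile, a fraction $1-p$ of the stream carries arbitrary data.

Two questions remain open. The exponents $4$ and $\frac13$ in (1) do not match, and we have not tried to optimize them. We also have not determined the exact limit at constant rate when neither (a) nor (b) holds. That range includes $p=1$ and $c=\frac12$, where the problem is closely related to the largest fraction of deletions that codes of positive rate can correct [13], [14].

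## References

[1] V. I. Levenshtein, "One method of constructing quasilinear codes providing synchronization in the presence of errors," *Probl. Inf. Transm.*, vol. 7, 1971.

[2] V. I. Levenshtein, "Combinatorial problems motivated by comma-free codes," *J. Combin. Des.*, vol. 12, 2004.

[3] Y. Fujiwara and V. D. Tonchev, "High-rate self-synchronizing codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] Y. Tsunoda and Y. Fujiwara, "The asymptotics of difference systems of sets for synchronization and phase detection," arXiv:2409.10646, 2024.

[5] V. I. Levenshtein, "Binary codes capable of correcting deletions, insertions, and reversals," *Soviet Phys. Dokl.*, vol. 10, 1966.

[6] F. F. Sellers, "Bit loss and gain correction code," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[7] M. C. Davey and D. J. C. MacKay, "Reliable communication over channels with insertions, deletions, and substitutions," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

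[8] S. A. Yercan, M. Antonini, and S. Kas Hanna, "Marker-delimited codes for short-blocklength, high-rate coding over multi-read edit channels," arXiv:2608.30453, 2026.

[9] B. Haeupler and A. Shahrasbi, "Synchronization strings: Codes for insertions and deletions approaching the Singleton bound," *J. ACM*, vol. 68, 2021.

[10] H. Xu, S. Fu, Y. Qiao, and D. Tao, "Synchronization strings over the optimal alphabet," arXiv:2609.04122, 2026.

[11] A. Cassis, T. Kociumaka, and P. Wellnitz, "Optimal algorithms for bounded weighted edit distance," in *Proc. FOCS*, 2023.

[12] B. Bukh and J. Ma, "Longest common subsequences in sets of words," *SIAM J. Discrete Math.*, vol. 28, 2014.

[13] B. Bukh, V. Guruswami, and J. Håstad, "An improved bound on the fraction of correctable deletions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[14] V. Guruswami, X. He, and R. Li, "The zero-rate threshold for adversarial bit-deletions is less than 1/2," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

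[15] H. Rost, "Non-equilibrium behaviour of a many particle process: Density profile and local equilibria," *Z. Wahrsch. Verw. Gebiete*, vol. 58, 1981.

[16] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[17] L. Wang, S. Hu, and O. Shayevitz, "Quickest sequence phase detection," *IEEE Trans. Inf. Theory*, vol. 63, 2017.
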